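\documentclass[a4paper,11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\mtrue}{\mathit{true}}
\newcommand{\mfalse}{\mathit{false}}
\newcommand{\scope}{\mathrm{Var}}
\newcommand{\vset}{\mathcal{V}}
\newcommand{\vnode}{\mathsf{v}}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\V}[1]{\mathrm{V}[#1]}
\newcommand{\Cov}[2]{\mathrm{Cov}[#1,#2]}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\VC}{\textbf{VC}}
\newcommand{\CVC}{\textbf{CVC}}

\title{Variance Computation for Weighted Model Counting\\with Normalized Second Moments}
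\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the weights in weighted model counting (WMC) are uncertain, the variance of the count measures how far it can be trusted.
Nakamura, Nishino, and Yasuda proved that the covariance of the WMCs of two structured d-DNNFs $\alpha,\beta$ with a common vtree on $n$ variables can be computed in $O(|\alpha||\beta|+n^2)$ time.
Much of their proof keeps track of the variable set over which each intermediate count is taken.
We give a short, self-contained proof that does not need this bookkeeping.
It works with second moments, normalized so that an absent variable contributes a factor of one.
The algorithm then consists of one sum rule and one product rule, and the bound improves to $O(|\alpha||\beta|+n)$ with no additional assumption on the circuits or the weights.
We also give a direct proof of their hardness theorem for structured DNNFs, d-DNNFs, and FBDDs.
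\end{abstract}

\section{Introduction}
\emph{Knowledge compilation} translates a Boolean function into a circuit on which otherwise hard queries become easy~\citep{darwiche02}.
Its standard use in probabilistic inference is \emph{weighted model counting} (WMC), where the parameters of a model serve as the weights of literals~\citep{chavira08}.
If these parameters are estimated from data, the count is a random variable, and its \emph{variance} tells us how reliable the inference is.

\citet{nakamura26} introduced variance and covariance computation as knowledge compilation queries.
Their main theorem answers both in quadratic time for structured d-DNNFs.
Its proof propagates covariances through pairs of nodes, using a three-term product formula that also involves expectations.
Each covariance is taken over the variables below a lowest common ancestor in the vtree.
Since this set changes from one recursive call to the next, the intermediate values must be converted between variable sets, which requires two adjustment functions and tables of quadratic size.

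We simplify the proof in two steps.
First, we compute second moments and subtract the product of the means only at the end.
The three-term formula then becomes a single multiplication.
Second, we rescale the four second moments of each variable so that they sum to one.
The value of a pair of nodes is then the same over every variable set containing their variables, so there is nothing to convert.
What remains is the short dynamic program in Algorithm~\ref{alg:pair}.
It has no adjustment functions, no tables of expectations, and no ancestor queries, and it reads nothing from the vtree except the order of the leaves.
Variables that cannot be rescaled are covered by running the same program on leading terms of polynomials.
As a byproduct, the term quadratic in the number of variables becomes linear.

\section{Related Work}
The closest work is that of \citet{nakamura26}, which extends an algorithm for the variance of network reliability on ordered binary decision diagrams (OBDDs)~\citep{nakamura22}.
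We reprove their Theorems~7 and~11 and do not revisit their applications.

Writing a second moment as a sum over two copies of the variables is an established idea; for Bayesian networks, it is the \emph{network doubling} of \citet{hooper09}.
Recursion over pairs of nodes, which \citet{nakamura26} also use, comes from the conjunction algorithms for OBDDs~\citep{bryant86} and structured DNNFs~\citep{pipatsrisawat08}.
\citet{khosravi19} and \citet{li21} applied it to moments and expected kernels of probabilistic circuits.
Our sum~(\ref{eq:pairing}) has the form of an expected kernel, and our sum and product rules correspond to those of \citet{li21}.
However, these two papers assume \emph{smooth} circuits, in which all children of a sum node mention the same variables.
Smoothing a circuit while keeping its vtree can multiply its size by the height of the vtree~\citep[Proposition~7.1]{shih19}, so that route does not directly give the bound of \citet{nakamura26}.

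For ordinary WMC, smoothing is known to be unnecessary when the two weights of each variable sum to one~\citep{kimmig17}.
Rescaling achieves this unless the sum is zero, in which case one usually returns to smoothing~\citep{shih19,bryant25}.
We rescale the doubled variables, and we treat zero sums by arithmetic on pairs of a degree and a coefficient.
Such arithmetic is also familiar; for example, \citet{jacobs21} uses it for infinitesimal probabilities.
Our contribution is to combine these ideas into a short proof of the full theorem.
The proof does not rely on any of the cited results.

\section{Preliminaries}
Let $\vset$ be a set of $n$ Boolean variables.
We identify $\mtrue$ with $1$ and $\mfalse$ with $0$.
A \emph{negation normal form} (NNF) is a rooted directed acyclic graph with $\wedge$- and $\vee$-nodes inside and literals or constants at the leaves.
We use one symbol for a node and for the function it computes, and we name an NNF by its root.
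The size $|\alpha|$ is the number of arcs, taken to be $1$ if $\alpha$ is a single leaf.
The \emph{scope} $\scope(\gamma)$ of a node $\gamma$ consists of the variables occurring at or below it.

\begin{definition}
An NNF is \emph{decomposable} if the children of each $\wedge$-node have pairwise disjoint scopes, and \emph{deterministic} if no assignment satisfies two children of the same $\vee$-node.
A \emph{d-DNNF} has both properties.
An \emph{FBDD} is a d-DNNF built from leaves by repeatedly forming decisions $(x\wedge\gamma)\vee(\neg x\wedge\delta)$.
\end{definition}

\begin{definition}
A \emph{vtree} is an ordered full binary tree whose leaves are the variables of $\vset$.
Its nodes are called \emph{vnodes}, and their scopes are defined as above.
An NNF \emph{respects} the vtree if each $\wedge$-node $\gamma$ has two children $\gamma^l,\gamma^r$ and can be assigned a vnode, with left and right children $\vnode^l,\vnode^r$, such that $\scope(\gamma^l)\subseteq\scope(\vnode^l)$ and $\scope(\gamma^r)\subseteq\scope(\vnode^r)$.
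Such an NNF is a \emph{structured DNNF} (\emph{st-DNNF}).
If it is also deterministic, it is a \emph{structured d-DNNF} (\emph{st-d-DNNF}).
\end{definition}

As in \citet{nakamura26}, a structured circuit comes with its vtree, and arithmetic operations have unit cost.
We number the variables from left to right along the leaves of the vtree.

\section{Variance of Weighted Model Counting}
Each variable $x$ has two real random weights $Q_x(1)=P_x$ and $Q_x(0)=N_x$ of finite variance.
The pairs $(P_x,N_x)$, $x\in\vset$, are mutually independent, but the two weights in a pair may be correlated.
The WMC of a Boolean function $f$ is
\[
  W_f\coloneqq\sum_{a\in\{0,1\}^{\vset}}f(a)\prod_{x\in\vset}Q_x(a_x).
\]

\begin{problem}[\citealp{nakamura26}]
The input includes the mean vector and the covariance matrix of every pair $(P_x,N_x)$.
Given $f$ and $g$, the query \CVC\ asks for $\Cov{W_f}{W_g}$.
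The query \VC\ is the case $f=g$, which asks for the variance $\V{W_f}$.
\end{problem}

\section{Tractability Results}
We prove Theorem~7 of \citet{nakamura26} in the following form, which has $n$ in place of their $n^2$.

\begin{theorem}
\label{thm:tractable}
For st-d-DNNFs $\alpha,\beta$ with a common vtree, \CVC\ can be answered in $O(|\alpha||\beta|+n)$ time.
In particular, \VC\ for an st-d-DNNF $\alpha$ takes $O(|\alpha|^2+n)$ time.
\end{theorem}

Given a $2\times2$ matrix $K_x$ for each variable $x$, define
\begin{equation}
  \pair{f}{g}\coloneqq\sum_{a,b\in\{0,1\}^{\vset}}f(a)\,g(b)\prod_{x\in\vset}K_x(a_x,b_x).
  \label{eq:pairing}
\end{equation}
Expanding the products and using independence, we obtain
\begin{equation}
  \pair{f}{g}=
  \begin{cases}
    \E{W_fW_g} & \text{for } K_x(i,j)=\E{Q_x(i)Q_x(j)},\\
    \E{W_f}\,\E{W_g} & \text{for } K_x(i,j)=\E{Q_x(i)}\,\E{Q_x(j)}.
  \end{cases}
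  \label{eq:moments}
\end{equation}
Both families of matrices are obtained from the input in $O(n)$ time, and the covariance is the difference of the two values.
It therefore suffices to evaluate~(\ref{eq:pairing}) for arbitrary real matrices.

\subsection{Decomposition Lemmas}
We call $K_x$ \emph{normalized} if its four entries sum to $1$.
One may then picture $\pair{f}{g}$ as the probability that $f(a)=g(b)=1$ when the pairs $(a_x,b_x)$ are drawn independently.
The next lemma records three familiar rules for such probabilities.
They hold for entries in any commutative ring.

\begin{lemma}
\label{lem:rules}
Suppose that every $K_x$ is normalized.
\begin{enumerate}
  \item[(a)] In~(\ref{eq:pairing}), we may replace $\vset$ by any subset containing the variables on which $f$ or $g$ depends.
  \item[(b)] In either argument, $\pair{\cdot}{\cdot}$ is additive over disjunctions of mutually exclusive functions.
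  \item[(c)] If $f',g'$ depend only on $L\subseteq\vset$ and $f'',g''$ only on $\vset\setminus L$, then
  \[
    \pair{f'\wedge f''}{g'\wedge g''}=\pair{f'}{g'}\,\pair{f''}{g''}.
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every other variable $x$ contributes the factor $\sum_{i,j}K_x(i,j)=1$.
(b) Such a disjunction is a sum of $0/1$-valued functions.
(c) The sum~(\ref{eq:pairing}) factors into a sum over assignments to $L$ and a sum over assignments to $\vset\setminus L$; apply (a) to each.
\end{proof}

To apply (c) to circuits, we define a \emph{split} of a node $\gamma$ to be a pair $(\gamma',\gamma'')$ that lists, in either order, $\gamma$ and $\mtrue$, or the two children of $\gamma$ if $\gamma$ is an $\wedge$-node.
A split into children is \emph{proper}.
Every split satisfies $\gamma=\gamma'\wedge\gamma''$.
The following lemma is our only use of the common vtree.

\begin{lemma}
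\label{lem:split}
Let $\gamma$ and $\delta$ be leaves or $\wedge$-nodes, not both leaves, of NNFs respecting the same vtree.
Then they have splits $(\gamma',\gamma'')$ and $(\delta',\delta'')$, at least one of them proper, such that all variables of $\gamma'$ and $\delta'$ precede all variables of $\gamma''$ and $\delta''$.
\end{lemma}
\begin{proof}
By symmetry, assume that $\gamma$ is an $\wedge$-node and that its vnode $\vnode$ is no deeper than the vnode of $\delta$, if $\delta$ is also an $\wedge$-node.
Cut the variable order between $\scope(\vnode^l)$ and $\scope(\vnode^r)$, and split $\gamma$ as $(\gamma^l,\gamma^r)$.
If $\delta$ is an $\wedge$-node with the same vnode, split it as $(\delta^l,\delta^r)$.
Otherwise $\scope(\delta)$ lies on one side of the cut, because a leaf has at most one variable, and the only vnodes with variables on both sides are $\vnode$ and its ancestors.
Put $\delta$ on that side and $\mtrue$ on the other.
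\end{proof}

\subsection{Procedure and Complexity}
List the nodes of $\alpha$ with children before parents, and put an extra leaf $\mtrue$ at the front.
Do the same for $\beta$.
Algorithm~\ref{alg:pair} fills a table indexed by these two lists.

\begin{algorithm}[ht]
\caption{Computing $\pair{\alpha}{\beta}$}
\label{alg:pair}
\Input{St-d-DNNFs $\alpha,\beta$ with a common vtree, and normalized matrices $K_x$}
\ForEach{pair $(\gamma,\delta)$ from the two lists, in lexicographic order}{
  \lIf{$\gamma=\bigvee_j\gamma_j$}{$T[\gamma,\delta]\gets\sum_jT[\gamma_j,\delta]$}
  \lElseIf{$\delta=\bigvee_j\delta_j$}{$T[\gamma,\delta]\gets\sum_jT[\gamma,\delta_j]$}
  \lElseIf{both are leaves}{$T[\gamma,\delta]\gets\pair{\gamma}{\delta}$, summing over their variables only}
  \lElse{$T[\gamma,\delta]\gets T[\gamma',\delta']\cdot T[\gamma'',\delta'']$, with splits as in Lemma~\ref{lem:split}}
}
\Return $T[\alpha,\beta]$\;
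\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tractable}]
By~(\ref{eq:moments}), we only have to compute $\pair{\alpha}{\beta}$ within the stated time.

\emph{Normalized matrices.}
Each step of Algorithm~\ref{alg:pair} reads only earlier entries: one node is replaced by a child, and the other by a child, itself, or $\mtrue$.
Hence Lemma~\ref{lem:rules} gives $T[\gamma,\delta]=\pair{\gamma}{\delta}$ by induction.
Two leaves have at most two variables, so their entry takes constant time.
To find the splits, we precompute the first and last variable of every nonempty scope in one bottom-up pass.
Each of the at most $16$ pairs of splits can then be tested in constant time.
Thus an entry costs $O(1+\deg\gamma+\deg\delta)$, where $\deg$ counts children.
Summing over all pairs gives $O(|\alpha||\beta|)$, and numbering the variables takes $O(n)$.

\emph{Arbitrary matrices.}
Let $s_x$ be the sum of the entries of $K_x$, and let $Z\coloneqq\{x\mid s_x=0\}$.
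Since~(\ref{eq:pairing}) is linear in each matrix, we may divide $K_x$ by $s_x$ for every $x\notin Z$ and multiply the answer by $\prod_{x\notin Z}s_x$.
This takes $O(n)$ time and finishes the proof if $Z=\emptyset$.

For $x\in Z$, replace each entry $K_x(i,j)$ by $tK_x(i,j)+\frac14$, where $t$ is an indeterminate.
All matrices are now normalized over $\mathbb{R}[t]$, and the value we want is the coefficient of $t^{|Z|}$ in $\pair{\alpha}{\beta}$.
We run Algorithm~\ref{alg:pair}, storing in place of each polynomial only a pair $(k,c)$, possibly with $c=0$, such that
\[
  \pair{\gamma}{\delta}=c\,t^k+(\text{terms of degree less than }k),
  \qquad
  k\le\bigl|Z\cap(\scope(\gamma)\cup\scope(\delta))\bigr|.
\]
For two leaves, we take $k$ equal to this bound and compute $c$ directly.
For a sum, we take the largest $k$ among the summands and add the coefficients stored with that $k$.
For a product, we add the exponents and multiply the coefficients; the bound on $k$ is preserved because the two factors have no variable in common.
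The running time changes by a constant factor.
If $(k,c)$ is the pair for $(\alpha,\beta)$, then $k\le|Z|$, so the desired coefficient is $c$ when $k=|Z|$ and $0$ otherwise.
\end{proof}

The last paragraph is needed only for full generality.
For the matrices in~(\ref{eq:moments}), $s_x$ equals $\E{(P_x+N_x)^2}$ or $(\E{P_x+N_x})^2$.
Hence $Z$ is empty whenever $P_x+N_x>0$ for all $x$, as in the applications of \citet{nakamura26} to Bayesian networks and network reliability.
We also note that our procedure, unlike theirs, divides at the start and subtracts at the end.
This is harmless in exact arithmetic, but in floating point the subtraction can lose precision when the variance is much smaller than the squared mean.

\section{Intractability Results}
The companion hardness result, Theorem~11 of \citet{nakamura26}, also has a short proof.
Their reduction recovers model counts by rounding covariances.
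We keep their idea of joining two circuits under a new decision variable, but use fair coins as weights, so that no estimate is needed.

\begin{theorem}
\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, neither \VC\ nor \CVC\ has a polynomial time algorithm for st-DNNFs, for d-DNNFs, or for FBDDs.
This holds even if $P_x\in[0,1]$ and $N_x=1-P_x$ for all $x$.
\end{theorem}
\begin{proof}
Since \VC\ is a case of \CVC\ and FBDDs are d-DNNFs, it suffices to treat \VC\ for st-DNNFs and for FBDDs.
Let the $P_x$ be independent uniform bits, and let $N_x=1-P_x$.
Then $W_f$ is the value of $f$ at a uniformly random assignment.

A DNF formula $f$ with at least one term and no contradictory term is satisfiable, so it is a tautology exactly when $\V{W_f}=0$.
Sorting each term by variable and bracketing it from the right turns $f$ into an st-DNNF for the vtree in which every left child is a leaf.
As DNF tautology is coNP-complete, this settles st-DNNFs.

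For FBDDs, we use a standard construction that goes back to \citet{fortune78}.
Given a CNF formula $\varphi$, replace the $r_y\ge1$ occurrences of each variable $y$ by distinct copies.
Let $f$ be the resulting formula, and let $g$ state that the copies of each variable agree.
Then $\varphi$ is satisfiable exactly when $\E{W_fW_g}>0$.
Both functions have FBDDs of linear size: read the copies clause by clause for $f$, and grouped by original variable for $g$.
With a new variable $z$ of constant weights $P_z=N_z=\frac12$, the FBDD $h=(z\wedge f)\vee(\neg z\wedge g)$ satisfies $2W_h=W_f+W_g$, where $W_f$ and $W_g$ are still taken over the copies only.
Since these two counts are $0/1$-valued,
\[
  4\V{W_h}=m-m^2+2\E{W_fW_g},
  \qquad
  m\coloneqq\E{W_f}+\E{W_g}=\prod_{C}\bigl(1-2^{-|C|}\bigr)+\prod_y2^{1-r_y},
\]
where $C$ ranges over the clauses of $f$.
Thus $\varphi$ is satisfiable exactly when $4\V{W_h}>m-m^2$.
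\end{proof}

\section{Conclusion}
After normalization, the second moments of WMCs obey the sum and product rules of ordinary probabilities.
These two rules and one observation about vtrees prove the tractability theorem of \citet{nakamura26} for all weights, with running time $O(|\alpha||\beta|+n)$.
We have not compared the two algorithms experimentally; their speed and numerical accuracy on compiled networks remain to be measured.

\end{document}
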